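# Sparse Gaussian Precision Matrix Estimation from Kendall's Tau: A Lower Bound and Its Failure in Very High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The EPIC method of Zhao and Liu (2013) estimates a sparse inverse correlation matrix from the Kendall's tau matrix. If every column has at most $s$ nonzero entries and $\ell_1$ norm at most $M$, its spectral norm error is $O(sM^2\sqrt{\log d/n})$. We ask whether another function of the same input can do better. We consider Gaussian data with $6\le s,M\le n^{1/100}$ and $s\le d^{1/3}$, whose correlation matrix has spectral norm at most $\sqrt d$. For large $d\le n^{1/100}$, no function of the Kendall's tau matrix improves on EPIC in the spectral, matrix $\ell_1$, Frobenius or max norm. For $n^4\le d\le e^{\sqrt n}$, the optimal rate from the same input is smaller by a factor of $M$ and equals the optimal rate from the full sample. The minimax error can therefore decrease polynomially when the dimension increases. The reason is that in the second range the Kendall's tau matrix determines, with high probability, all the ranks up to relabeling and reversal. The estimator that exploits this uses exhaustive search.

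## 1 Introduction

Let $x_1,\dots,x_n$ be independent observations of a $d$-dimensional random vector with covariance matrix $\Theta Z\Theta$, where $Z$ is the correlation matrix and $\Theta$ is the diagonal matrix of standard deviations. The precision matrix is $\Omega=\Theta^{-1}\Gamma\Theta^{-1}$, with $\Gamma=Z^{-1}$. Suppose that each column of $\Gamma$ has at most $s$ nonzero entries and $\ell_1$ norm at most $M$.

A common robust approach summarizes the dependence in the data by the transformed Kendall's tau matrix $\widehat Z$, and then estimates $\Gamma$ from $\widehat Z$ (Liu et al., 2012). Zhao and Liu (2013) combine this approach with a calibrated version of CLIME (Cai et al., 2011). Their estimator, EPIC, satisfies

$$\|\widetilde\Gamma-\Gamma\|_2=O_P\Big(sM^2\sqrt{\tfrac{\log d}{n}}\Big)\tag{1.1}$$

for elliptical data. Zhao and Liu (2014) develop the method further.

For Gaussian data and precision matrices with bounded condition number, Cai et al. (2016) show that the minimax rate is

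$$sM\sqrt{\tfrac{\log d}{n}}.\tag{1.2}$$

The optimality results for Kendall's tau in Liu et al. (2012) and Barber and Kolar (2018) also concern well-conditioned matrices. The class of Zhao and Liu (2013) allows the condition number to grow with $M$. On that class, the extra factor in (1.1) could come from the analysis, from the linear program, or from $\widehat Z$ itself.

We identify its source in two ranges of dimension. Take Gaussian data with $n$ and $d$ large, $6\le s,M\le n^{1/100}$, $s\le d^{1/3}$ and $\|Z\|_2\le\sqrt d$. With $\epsilon=\sqrt{\log d/n}$, the worst-case spectral norm errors have the following orders.

| Dimension | EPIC | Best function of $\widehat Z$ | Best function of the sample |
|---|---|---|---|
| $\log n\le d\le n^{1/100}$ | $sM^2\epsilon$ | $sM^2\epsilon$ | $sM\epsilon$ |
| $n^4\le d\le e^{\sqrt n}$ | $sM^2\epsilon$ | $sM\epsilon$ | $sM\epsilon$ |

In the first range we also show that the entrywise error given by calibration, and the signal strength that EPIC needs for model selection, are optimal among functions of $\widehat Z$.

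A normal approximation in distribution is not enough to prove the first row. An estimator may use the exact integer counts behind $\widehat Z$, and the second row shows that these counts can be very informative. We therefore need total variation bounds for the entire Kendall's tau matrix in growing dimension.

The closest earlier lower bounds that we know are (1.2) and a result of Singh and Póczos (2017), who show that ranks estimate the mutual information of a nearly singular bivariate Gaussian poorly. Neither gives the factor $M^2$. Our hard instances have $\|\Gamma\|_2\asymp M$, so they do not conflict with results that assume bounded eigenvalues.

## 2 Background

Vectors carry the usual norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. For a matrix $A$ with columns $A_{*j}$, we write $\|A\|_1=\max_j\|A_{*j}\|_1$, and $\|A\|_2,\|A\|_{\rm F},\|A\|_{\max}$ for the spectral, Frobenius and max norms. The letters $c,C$ denote positive universal constants that may change between lines. TV is total variation distance and KL is Kullback–Leibler divergence.

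To treat four norms together, a *loss* $\ell$ means any one of

$$\|\cdot\|_{\max},\qquad \|\cdot\|_{\rm F}/\sqrt{ds},\qquad \|\cdot\|_1/s,\qquad \|\cdot\|_2/s .$$

Put $\nu=\binom n2$. Let $Q_{jl}$ be the number of pairs $i<i'$ with $(x_{ij}-x_{i'j})(x_{il}-x_{i'l})<0$. Then

$$\widehat\tau_{jl}=1-2Q_{jl}/\nu,\qquad \widehat Z_{jl}=\sin(\pi\widehat\tau_{jl}/2).$$

For Gaussian data, Sheppard's formula gives $\mathbb EQ_{jl}=(\nu/\pi)\arccos Z_{jl}$. We regard $Q=(Q_{jl})_{j<l}$ as a vector. In the absence of ties it belongs to the lattice

$$\Lambda=\Big\{w\in\mathbb Z^{\binom d2}:\ w_{jl}\equiv b_j+b_l \pmod 2\text{ for some }b\in\{0,1\}^d\Big\},$$

as one sees by taking $b_j$ to be the parity of the permutation that sorts column $j$.

**Definition 2.1.** A *Kendall estimator* is any possibly randomized function of $\widehat Z$, or equivalently of $Q$. It may depend on $n,d,s,M$.

EPIC is a Kendall estimator of $\Gamma$. We fix $\lambda=20\epsilon$. For each $j$, it solves

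$$\min_{\gamma,t}\ \|\gamma\|_1+t/2\quad\text{s.t.}\quad\|\widehat Z\gamma-e_j\|_\infty\le\lambda t,\quad\|\gamma\|_1\le t .$$

The solutions form the columns of a matrix. Keeping the entry of smaller magnitude in each symmetric pair gives $\widetilde\Gamma$. The following is the argument of Cai et al. (2011) and Zhao and Liu (2013), with the individual column norms retained.

**Proposition 2.2.** *For Gaussian data, $\|\widehat Z-Z\|_{\max}\le10\epsilon$ with probability at least $1-d^{-4}$. For any invertible correlation matrix $Z=\Gamma^{-1}$ with $\|\widehat Z-Z\|_{\max}\le\lambda$,*

$$\|\widetilde\Gamma_{*j}\|_1\le\|\Gamma_{*j}\|_1,\qquad|\widetilde\Gamma_{jl}-\Gamma_{jl}|\le4\lambda\|\Gamma_{*j}\|_1\|\Gamma_{*l}\|_1.\tag{2.1}$$

*If moreover the columns of $\Gamma$ are $s$-sparse and $\|\Gamma\|_1\le M$, then $\ell(\widetilde\Gamma-\Gamma)\le CM^2\epsilon$ for every loss.*

## 3 Method

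We use three constructions: (1) Gaussian distributions that hide a graph in directions of small variance; (2) surrogate distributions with almost the same Kendall's tau, which carry little information about the graph; (3) an estimator that recovers ranks from $\widehat Z$. All proofs are in the appendices.

### 3.1 Hard Instances

Group the coordinates into $\lfloor d/3\rfloor$ triples, and give triple $u$ a *level* $M_u\in[6,M]$. Let $A$ be a graph on the triples with maximum degree at most $k$, where $k\ge1$. We identify $A$ with its edge set and its adjacency matrix. For small $\delta>0$, set

$$G=(I-\delta A)^{-1},\qquad D=\operatorname{diag}(G),\qquad R=D^{-1/2}GD^{-1/2}.$$

Let $\Pi=I_3-\frac13\mathbf 1\mathbf 1^T$. Draw $W\sim N(0,R)$ and $Y_u\sim N(0,\frac32\Pi)$, all independently, and let triple $u$ equal

$$\sqrt{1-1/M_u}\;Y_u+M_u^{-1/2}\,W_u\mathbf 1 .$$

Any leftover coordinates are independent standard normals. Call this law $P_A=N(0,Z_A)$, and put $\Gamma_A=Z_A^{-1}$. The subscript $0$ refers to the empty graph.

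**Proposition 3.1.** *Suppose that $kM\delta\le1/2$.*

1. *$Z_A$ is a correlation matrix with $\|Z_A\|_2\le3/2$. A column of $\Gamma_A$ in triple $u$ has at most $3k+3$ nonzero entries and $\ell_1$ norm at most $M_u$.*
2. *For $u\ne v$, block $(u,v)$ of $\Gamma_A$ is zero if $uv\notin A$. Its entries are at most $-\sqrt{M_uM_v}\,\delta/9$ if $uv\in A$. The entries of block $(u,u)$ are at least those of $\Gamma_0$, which are at least $M_u/15$.*
3. *$R=I+\delta A+T$, where $\|T\|_{\max}\le3k\delta^2$ and $\|T\|_1\le3k^2\delta^2$. The matrix $T$ vanishes on the diagonal and on the rows of isolated vertices.*

### 3.2 Surrogate Distributions

Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Standard normals with correlation $\rho$ satisfy $\mathbb E\psi(X)\psi(X')=\frac2\pi\arcsin(\rho/2)$. Correlations within a triple are equal and at least $-1/2$. Hence, for $j$ in triple $u$,

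$$\gamma_u:=\sum_{l\in u}\mathbb E_0\,\psi(X_j)\psi(X_l)\ \ge\ \frac13-\frac4\pi\arcsin\frac14\ >\ \frac1{100}.\tag{3.1}$$

This inequality is the source of the lower bound. The sum of a triple has variance $9/M_u$, while the sum of its $\psi$-transforms has variance bounded away from zero.

Put $\varphi_u=\gamma_u^{-1}\sum_{l\in u}\psi(X_l)$. Under $P_0$ these variables are independent, and

$$\mathbb E_0\varphi_u=0,\qquad|\varphi_u|\le300,\qquad\mathbb E_0\varphi_u^2\le300,\qquad\mathbb E_0\varphi_u\psi(X_j)=1\quad(j\in u).\tag{3.2}$$

For small $\beta>0$, define the surrogate law $P_A^\circ$ by

$$\frac{dP_A^\circ}{dP_0}=1+\beta f_A,\qquad f_A=\sum_{uv\in A}\varphi_u\varphi_v.\tag{3.3}$$

### 3.3 Estimation by Rank Reconstruction

A *rank array* is an $n\times d$ array whose columns are permutations of $1,\dots,n$. We define a Kendall estimator $\overline\Gamma$ in three steps.

1. Find any rank array whose Kendall's tau matrix is $\widehat\tau$.
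2. Replace rank $i$ by the expectation of the $i$th order statistic of $n$ standard normals. Call the result $\widehat X$, and put $\widehat S=\widehat X^T\widehat X/n$.
3. Form $2\widetilde\Gamma-\widetilde\Gamma\widehat S\widetilde\Gamma$, and set to zero all entries of magnitude at most $C_1M\epsilon$. Here $C_1$ is a large universal constant.

**Remark 3.2.** The last two steps use known ideas. Normal scores are efficient in the bivariate Gaussian copula model (Klaassen and Wellner, 1997), and Step 3 is the de-biasing correction of Janková and van de Geer (2015). The point here is that Step 1 makes the normal scores available from $\widehat Z$ alone.

## 4 Statistical Properties

Let $\mathcal G(s,M)$ be the class of invertible $d\times d$ correlation matrices $Z=\Gamma^{-1}$ such that

$$\max_j|\operatorname{supp}\Gamma_{*j}|\le s,\qquad\|\Gamma\|_1\le M,\qquad\|Z\|_2\le\sqrt d .$$

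We use the following conditions, where $n_0,d_0$ are universal constants.

(A.1) The observations are independent $N(0,Z)$ with $Z\in\mathcal G(s,M)$.

(A.2) $6\le s\le\min(n^{1/100},d^{1/3})$ and $6\le M\le n^{1/100}$.

(A.3) $n\ge n_0$ and $d_0\le d\le e^{\sqrt n}$.

These distributions satisfy the assumptions of Zhao and Liu (2013) with $q=0$ and fourth moment bound $K=3$. Our lower bounds therefore apply to their elliptical class as well. Note that (A.2) and (A.3) give $s^2M^3\epsilon\le n^{-1/5}$.

The results rest on two lemmas about the Kendall's tau matrix, neither of which needs sparsity. The first says that in moderate dimension the law of $Q$ is nearly invariant under long lattice shifts.

**Lemma 4.1.** *Let the data be $N(0,Z)$, where $Z\succeq I/M$ is a correlation matrix. Suppose that $n\ge n_0$ and $2\le d,M\le n^{1/100}$. Then every $w\in\Lambda$ with $\|w\|_\infty\le2n^{31/24}$ satisfies*

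$$\mathrm{TV}(Q,Q+w)\le Cd^3Mn^{-1/24}\log n .$$

The second says that in very high dimension $Q$ retains all the ranks.

**Lemma 4.2.** *Let the data be $N(0,Z)$, where $Z\succeq I/M$ is a correlation matrix. Suppose that $M\ge2$, $n\ge5$ and $d\ge Cn^3\sqrt M$. With probability at least*

$$1-e^{-n}-Cn^6\exp\big(-cd/(M^2\|Z\|_2)\big),$$

*every rank array with Kendall's tau matrix $\widehat\tau$ is obtained from the true one by permuting the observations and possibly reversing all columns simultaneously.*

Our first theorem shows that EPIC is an optimal Kendall estimator in moderate dimension.

**Theorem 4.3.** *Assume (A.1)–(A.3) and $d\le n^{1/100}$. Let $\widehat\Gamma$ be any Kendall estimator.*

1. *(Rates.) For every loss,*
$$\sup_{Z\in\mathcal G(s,M)}\mathbb P\big(\ell(\widehat\Gamma-\Gamma)\ge cM^2\epsilon\big)\ge\tfrac12 .$$
2. *(Calibration.) Let $M_1,M_2\in[6,M]$. There are disjoint index sets $J_1,J_2$, not depending on $\widehat\Gamma$, and some $Z\in\mathcal G(6,M)$ with $\|\Gamma_{*j}\|_1\le M_1$ on $J_1$ and $\|\Gamma_{*l}\|_1\le M_2$ on $J_2$, such that*
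$$\mathbb P\Big(\max_{j\in J_1,\,l\in J_2}|\widehat\Gamma_{jl}-\Gamma_{jl}|\ge cM_1M_2\epsilon\Big)\ge\tfrac12 .$$
3. *(Model selection.) Let $E$ and $\widehat E$ be the supports of $\Gamma$ and $\widehat\Gamma$. There is $Z\in\mathcal G(6,M)$ with $\min_{(j,l)\in E}|\Gamma_{jl}|\ge cM^2\epsilon$ such that*
$$\mathbb P\big(E\subseteq\widehat E\text{ and }|\widehat E|\le d^{3/2}\big)\le\tfrac12 .$$

Parts 1 and 2 match Proposition 2.2. Part 3 matches the signal strength in Theorem 4.2 of Zhao and Liu (2013), even though it allows many false positives.

Our second theorem shows that a restriction on the dimension is necessary.

**Theorem 4.4.** *Assume (A.1)–(A.3), and fix any loss.*

1. *If $d\ge n^4$, the Kendall estimator $\overline\Gamma$ satisfies $\ell(\overline\Gamma-\Gamma)\le CM\epsilon$ with probability at least $1-2e^{-n}-1/d$. On the same event, its support is exactly $E$ whenever $\min_{(j,l)\in E}|\Gamma_{jl}|>2C_1M\epsilon$. If Step 1 is replaced by the true ranks, these conclusions hold for all $d\ge\log n$.*
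2. *Every estimator $\widehat\Gamma$ based on the full sample satisfies*
$$\sup_{Z\in\mathcal G(s,M)}\mathbb P\big(\ell(\widehat\Gamma-\Gamma)\ge cM\epsilon\big)\ge\tfrac12 .$$
3. *For some $Z\in\mathcal G(s,M)$, EPIC with $\lambda=20\epsilon$ has $\ell(\widetilde\Gamma-\Gamma)\ge cM^2\epsilon$ with probability at least $1-d^{-4}$.*

For example, take $s=6$ and $M=n^{1/100}$. The minimax error of Kendall estimators has order $n^{-0.48}\sqrt{\log n}$ at $d=\lfloor n^{1/100}\rfloor$, and order $n^{-0.49}\sqrt{\log n}$ at $d=n^4$.

**Remark 4.5.** Zhao and Liu estimate $\Omega$ by the rule $\widehat\Omega=\widehat\Theta^{-1}\widehat\Gamma\widehat\Theta^{-1}$, with $\widehat\Theta$ diagonal. Under (A.1), $\Omega=\Gamma$ and

$$\widehat\Gamma-\Gamma=\widehat\Theta(\widehat\Omega-\Omega)\widehat\Theta+(\widehat\Theta\Gamma\widehat\Theta-\Gamma).$$

If $\|\widehat\Theta-I\|_{\max}\le\kappa\epsilon\le1$, then $\ell(\widehat\Gamma-\Gamma)\le4\ell(\widehat\Omega-\Omega)+3\kappa M\epsilon$. On this event, the error bound of Theorem 4.3(1) passes to $\widehat\Omega$ once $M\ge C\kappa$.

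**Remark 4.6.** We have not optimized the exponents $1/100$ and $4$, and we do not locate the transition between them. We treat exact sparsity only. Step 1 of $\overline\Gamma$ is a finite search, and we make no claim that it can be done efficiently.

## A Proofs of the Propositions

**Proof of Proposition 2.2.** Hoeffding's inequality for U-statistics gives

$$\mathbb P(|\widehat\tau_{jl}-\mathbb E\widehat\tau_{jl}|>6\epsilon)\le2\exp(-18\lfloor n/2\rfloor\epsilon^2)\le2d^{-6}.$$

Since $3\pi<10$, a union bound proves the first claim.

Put $m_j=\|\Gamma_{*j}\|_1$. The pair $(\Gamma_{*j},m_j)$ is feasible, so the solution has $\|\gamma\|_1+t/2\le3m_j/2$. Together with $\|\gamma\|_1\le t$, this gives $\|\gamma\|_1\le m_j$ and $t\le3m_j$. Therefore $\|Z\gamma-e_j\|_\infty\le4\lambda m_j$. Multiplying by $\Gamma$ gives (2.1) before symmetrization, and symmetrization preserves both bounds.

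By the first bound in (2.1), the $\ell_1$ error of a column off its true support is at most its $\ell_1$ error on the support. Hence $\|\widetilde\Gamma-\Gamma\|_1\le8s\lambda M^2$. The other losses follow from $\|V\|_2\le\|V\|_1$ and $\|V\|_{\rm F}^2\le d\|V\|_1\|V\|_{\max}$ for symmetric $V$. ∎

**Proof of Proposition 3.1.** The $(u,v)$ blocks of $Z_A$ and $\Gamma_A$ are, respectively,

$$1_{u=v}\,\tfrac32\big(1-\tfrac1{M_u}\big)\Pi+\frac{R_{uv}}{\sqrt{M_uM_v}}\mathbf 1\mathbf 1^T,\qquad 1_{u=v}\,\frac{2\,\Pi}{3(1-1/M_u)}+\frac{\sqrt{M_uM_v}}9(R^{-1})_{uv}\mathbf 1\mathbf 1^T,$$

where $R^{-1}=D^{1/2}(I-\delta A)D^{1/2}$.

The entries of $A^p$ are at most $k^{p-1}$, and its row sums are at most $k^p$. Since $k\delta\le1/12$, the nonnegative matrix $G-I-\delta A$ has entries at most $2k\delta^2$ and row sums at most $2k^2\delta^2$. In particular $1\le D_{uu}\le1+2k\delta^2\le1.02$. Part 3 follows by normalizing $G$.

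We have $\|R\|_2\le12/11$, so $\|Z_A\|_2\le\max(3/2,\|R\|_2/2)=3/2$. A column of $\Gamma_A$ in triple $u$ has $\ell_1$ norm at most $\frac{16}{15}+0.34(M_u+kM\delta)\le M_u$. The smallest entry in block $(u,u)$ of $\Gamma_0$ is at least $M_u/9-4/15\ge M_u/15$. The remaining claims can be read from the blocks. ∎

## B Proof of Lemma 4.1

Write

$$B=d^3M\log n,\qquad\mathsf D(w)=\mathrm{TV}(Q,Q+w),\qquad\omega(L)=\max\{\mathsf D(w):w\in\Lambda,\ \|w\|_\infty\le L\}.$$

The function $\mathsf D$ is even and subadditive.

We first control short shifts by entropy, adapting an idea from random walks on groups (Kaimanovich and Vershik, 1983). We then lengthen the shifts by coupling. The general principle that shift bounds upgrade weaker approximations to total variation appears in Röllin and Ross (2015) and Barbour et al. (2018).

### B.1 Short Shifts

We prove that

$$\omega(L)\le CBL/\sqrt n\qquad(L\ge1).\tag{B.1}$$

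Fix $j$ and condition on column $j$. Relabel the observations so that its entries are $y_1<\dots<y_n$. The remaining parts $\xi_i$ of the observations are independent $N(y_iz,V)$, where $z=Z_{-j,j}$ and $V=Z_{-j,-j}-zz^T$. Block inversion gives

$$V^{-1}=\Gamma_{-j,-j},\qquad z^TV^{-1}z=\Gamma_{jj}-1\le M .$$

For $1\le t\le\lfloor n/2\rfloor$, put $\zeta_t=(\xi_{2t-1},\xi_{2t})$. Let $\mu$ be the conditional law of $Q$, and let $\mu_{t,\zeta}$ be its law when $\zeta_t$ is also fixed at $\zeta$.

The $\zeta_t$ are independent. The sum of their mutual informations with $Q$ is therefore at most the entropy of $Q$, which is at most $d^2\log n$. By the Pinsker and Jensen inequalities, the numbers

$$a_t=\mathbb E\,\mathrm{TV}(\mu_{t,\zeta_t},\mu)$$

have average at most $Cd\sqrt{\log n/n}$.

For $g=(g_l)_{l\ne j}$, let $v_j(g)\in\Lambda$ have entry $\operatorname{sign}(g_l)$ at $\{j,l\}$ and zeros elsewhere. Observations $2t-1$ and $2t$ are adjacent in column $j$. Exchanging $\xi_{2t-1}$ and $\xi_{2t}$ therefore changes $Q$ by exactly $v=v_j(\xi_{2t}-\xi_{2t-1})$, whatever the other observations are. Write $\zeta^*$ for the exchanged pair and $\mu+v$ for the translate of $\mu$. Then $\mu_{t,\zeta^*}=\mu_{t,\zeta}+v$, so

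$$\mathrm{TV}(\mu,\mu+v)\le\mathrm{TV}(\mu,\mu_{t,\zeta^*})+\mathrm{TV}(\mu_{t,\zeta},\mu).$$

Integrate this inequality with $\zeta$ a pair of independent $N(y_{2t}z,V)$ vectors. That law is exchangeable and is within total variation $\sqrt M(y_{2t}-y_{2t-1})$ of the law of $\zeta_t$. With $g\sim N(0,V)$, we obtain

$$\mathbb E_g\mathrm{TV}(\mu,\mu+v_j(g))\le2a_t+2\sqrt M(y_{2t}-y_{2t-1}).$$

Now average over $t$ and over column $j$. The law of $g$ does not depend on that column, TV is jointly convex, and $\mathbb E(y_n-y_1)\le C\sqrt{\log n}$. Since $M\le n$,

$$\mathbb E_g\mathsf D(v_j(g))\le\rho:=Cd\sqrt{\log n/n}.\tag{B.2}$$

Obtain $g'$ from $g$ by resampling coordinate $l$ given the others. Its conditional variance is $1/\Gamma_{ll}\ge1/M$, and its variance is at most one. Thus $g_l$ and $g_l'$ have correlation at most $1-1/M$, and their signs differ with probability at least $\sqrt{2/M}/\pi$. On that event $v_j(g)-v_j(g')=\pm2e_{jl}$. Subadditivity and (B.2) give

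$$\mathsf D(2e_{jl})\le C\sqrt M\rho .$$

Also by (B.2), for each $j$ we can fix one vector $v_j$ of the form $v_j(g)$ with $\mathsf D(v_j)\le\rho$. If $w\in\Lambda$ has parity vector $b$ and $\|w\|_\infty\le L$, then $w-\sum_jb_jv_j$ has even entries of magnitude at most $L+2$. Hence $\mathsf D(w)\le d\rho+Cd^2L\sqrt M\rho$, which proves (B.1).

### B.2 Two Coupling Bounds

For a positive even integer $H$, let $U_H$ be uniform on $\Lambda\cap[0,H)^{\binom d2}$ and independent of everything else. Each coordinate of $U_H$ is uniform on $\{0,\dots,H-1\}$. Thus $\mathrm{TV}(U_H,U_H+w)\le\|w\|_1/H$ for $w\in\Lambda$. For any coupled $\Lambda$-valued vectors $Q_1,Q_2$, it follows that

$$\mathrm{TV}(Q_1+U_H,Q_2+U_H)\le\frac{\mathbb E\|Q_1-Q_2\|_1}H,\qquad\mathrm{TV}(Q,Q+U_H)\le\omega(H).\tag{B.3}$$

Next, let $Z'$ be another correlation matrix and put $\alpha=\sqrt M\|Z'-Z\|_{\rm F}$. Couple two samples as $Z^{1/2}g_i$ and $Z'^{1/2}g_i$, with the $g_i$ independent standard normal vectors. We claim that their count vectors satisfy

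$$\mathbb E\|Q'-Q-\mathbb E(Q'-Q)\|_1\le Cd^2\big(n\sqrt\alpha+n^{3/2}\alpha\big).\tag{B.4}$$

In the eigenbases of the two matrices, each entry of $Z'^{1/2}-Z^{1/2}$ is the corresponding entry of $Z'-Z$ divided by a sum of two square roots of eigenvalues. Hence $\|Z'^{1/2}-Z^{1/2}\|_{\rm F}\le\alpha$. The $j$th rows of the two square roots are therefore unit vectors at angle at most $\pi\alpha/2$.

Let $F^j_{ii'}$ be the event that the two samples order observations $i,i'$ differently in column $j$. It says that a planar projection of $g_i-g_{i'}$ lies in a double wedge, so $\mathbb P(F^j_{ii'})\le\alpha/2$.

The projections of $(g_1-g_2,g_1-g_3)$ have covariance eigenvalues $3,3,1,1$. Their joint density is at most three times that of $N(0,3I_4)$, so $\mathbb P(F^j_{12}\cap F^j_{13})\le3\alpha^2/4$. Conditioning on $g_1$ and applying Cauchy–Schwarz gives the same bound for $F^j_{12}\cap F^l_{13}$.

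The $(i,i')$ summand of $Q'_{jl}-Q_{jl}$ is bounded by one and vanishes outside $F^j_{ii'}\cup F^l_{ii'}$. Summands with disjoint indices are independent. Therefore $\operatorname{Var}(Q'_{jl}-Q_{jl})\le C(n^2\alpha+n^3\alpha^2)$, and (B.4) follows.

### B.3 Long Shifts

Let $w\in\Lambda$ with $\|w\|_\infty\le L\le n^{3/2}$. Define a symmetric matrix with unit diagonal by

$$Z'_{jl}=\cos(\arccos Z_{jl}+\pi w_{jl}/\nu).$$

Since $|Z_{jl}|\le1-1/M$, the perturbed angles lie in $(0,\pi)$ for large $n$. Moreover,

$$\|Z'-Z\|_{\rm F}\le CdL/n^2\le1/(2M).$$

Thus $Z'$ is a correlation matrix and $\mathbb E(Q'-Q)=w$. The Gaussian KL formula and Pinsker's inequality give

$$\mathrm{TV}(Q',Q)\le\sqrt nM\|Z'-Z\|_{\rm F}\le CBL/n^{3/2}.$$

Apply the triangle inequality along the chain

$$Q+w,\quad Q+w+U_H,\quad Q'+U_H,\quad Q+U_H,\quad Q .$$

By (B.3) and (B.4),

$$\omega(L)\le2\omega(H)+CB\Big(\frac{\sqrt L+L/\sqrt n}{H}+\frac L{n^{3/2}}\Big).\tag{B.5}$$

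Take $H_0=2\lfloor n^{11/24}\rfloor$ and $H_1=2\lfloor n^{20/24}\rfloor$. By (B.1), $\omega(H_0)\le CBn^{-1/24}$. Apply (B.5) with $(L,H)=(H_1,H_0)$, and then with $(L,H)=(2n^{31/24},H_1)$. Each added term is at most $CBn^{-1/24}$. ∎

## C Proof of Lemma 4.2

Let $F$ be the $d\times\nu$ matrix whose $j$th row is the sign vector $(\operatorname{sign}(x_{ij}-x_{i'j}))_{i<i'}$. Then $FF^T=\nu\widehat\tau$. We show that this factorization is essentially unique. Steps 2 and 3 are in the spirit of Odlyzko's (1988) study of sign vectors in random subspaces.

Put $\sigma=M^{-1/2}$ and write $x_{ij}=\mu_{ij}+\sigma g_{ij}$. Here the rows of $\mu$ are independent $N(0,Z-\sigma^2I)$, and the $g_{ij}$ are further independent standard normals. Given $\mu$, the data columns are independent. Split them into two halves.

**Step 1: flexible columns.** Call column $j$ *flexible* for the pair $p=\{i,i'\}$ if $|\mu_{ij}-\mu_{i'j}|\le\sigma$. The number of flexible columns in one half is at least the sum of $(1-|\mu_{ij}-\mu_{i'j}|/\sigma)_+$ over that half. This sum has mean at least $cd\sigma$, and it is a $\sqrt{2dM\|Z\|_2}$-Lipschitz function of a standard normal vector.

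By Gaussian concentration, except with probability $Cn^2\exp(-cd/(M^2\|Z\|_2))$, each half contains at least $cd\sigma$ flexible columns for every pair. Condition on such a $\mu$. By the assumption on $d$, this number is at least $C'n^3$, with $C'$ as large as we wish.

We use the following fact.

> (∗) Suppose that a set $\mathcal S\subseteq\{\pm1\}^\nu$ contains no two vectors that differ only in coordinate $p$. Then the sign vector of a column flexible for $p$ falls outside $\mathcal S$ with probability at least $c/n$.

To prove it, condition on the other $n-2$ entries of the column. They cut $[\mu_{ij},\mu_{ij}+\sigma]$ into at most $n-1$ intervals. The set of values $(x_{ij},x_{i'j})$ lying in a common interval has area at least $\sigma^2/n$, and the density there is at least $c/\sigma^2$. Exchanging the two values preserves this set and changes only coordinate $p$ of the sign vector. Hence at least half of its area gives sign vectors outside $\mathcal S$.

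**Step 2: the first half spans $\mathbb R^\nu$.** Fix $p$, and reveal the sign vectors of the first half in order. As long as their span does not contain $e_p$, (∗) shows that each column flexible for $p$ increases the dimension with conditional probability at least $c/n$.

There can be at most $\nu$ increases. For large $C'$, a binomial tail bound shows that the final span omits $e_p$ with probability at most $e^{-n^2}$. The span is thus all of $\mathbb R^\nu$, except with probability $\nu e^{-n^2}$.

**Step 3: unit vectors mapped to sign vectors.** Condition on a spanning first half. At most $2^\nu$ vectors $w$ have inner product $\pm1$ with all its sign vectors, since $w$ is determined by its inner products with a basis.

Suppose that such a $w$ is a unit vector but not a signed coordinate vector. Then $0<|w_p|<1$ for some $p$, and (∗) applies to $\{f:\langle f,w\rangle=\pm1\}$. The probability that $w$ also has inner product $\pm1$ with every sign vector of the second half is at most $(1-c/n)^{C'n^3}\le e^{-n^2}$.

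Since $(\nu+2^\nu)e^{-n^2}\le e^{-n}$, Steps 2 and 3 show that, except with probability $e^{-n}$,

$$\|w\|_2=1\ \text{ and }\ Fw\in\{\pm1\}^d\quad\Longrightarrow\quad w=\pm e_p\text{ for some }p.\tag{C.1}$$

**Step 4: triangles.** We now work without conditioning. Take three oriented pairs $(i_t,i_t')$, $t=1,2,3$, whose underlying pairs are distinct and which do not form a directed triangle. They form an acyclic directed graph on at most six vertices. Hence

$$\sum_{j=1}^d\min\Big\{1,\big(\min_{t\le3}(x_{i_tj}-x_{i'_tj})\big)_+\Big\}$$

has mean at least $cd$. It is a $C\sqrt{d\|Z\|_2}$-Lipschitz function of a standard normal vector. So, except with probability $n^6\exp(-cd/\|Z\|_2)$, every such triple has all three signs positive in some column.

**Step 5: uniqueness.** Assume the events above. Let $F'$ come from another rank array with $F'F'^T=FF^T$. Then $F'=FO$ for an orthogonal matrix $O$. By (C.1), $O$ is a signed permutation matrix, so it defines a bijection of oriented pairs.

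No ranking makes all three signs of a directed triangle positive. By Step 4, this bijection therefore sends directed triangles to directed triangles. In particular it sends adjacent edges of the complete graph $K_n$ to adjacent edges.

We finish as in Whitney's (1932) theorem. For $n\ge5$, the only sets of $n-1$ pairwise adjacent edges are the stars. The bijection permutes the stars, so on unoriented edges it is induced by a permutation of the observations. After undoing that permutation, each edge is either preserved or reversed. The choice agrees on the three edges of every triangle, and hence on all edges. ∎

## D Proof of Theorem 4.3

### D.1 A Lower Bound for Hidden Graphs

A *$(k,m)$-graph* is a $k$-regular bipartite graph on the triples, with $m$ vertices on each side and all other triples isolated. The next lemma uses standard methods. Its spectral norm part follows Cai and Zhou (2012) in mixing over neighborhoods while estimating which rows are active.

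**Lemma D.1.** *There is a universal $\theta>0$ with the following property. Let $d\ge d_0$ and $1\le k\le d^{1/3}$. Suppose that laws $\mathbb P_A$ satisfy*

$$\int\frac{d\mathbb P_A}{d\mathbb P_0}\frac{d\mathbb P_{A'}}{d\mathbb P_0}\,d\mathbb P_0\le d^{\,\theta(|A\cap A'|+m)}\tag{D.1}$$

*for every $m$ and all $(k,m)$-graphs $A,A'$. Suppose also that the off-diagonal blocks of $\Gamma_A$ vanish on non-edges and have entries at most $-r<0$ on edges. For any randomized estimator $\widehat\Gamma$, each of the following events has $\mathbb P_A$-probability at least $3/4$ for some $A$.*

*(a) The max, Frobenius and matrix $\ell_1$ errors are at least $cr$, $cr\sqrt{dk}$ and $crk$, respectively.*

*(b) The spectral norm error is at least $rk/3$.*

*(c) For $k=1$: some entry between the two sides has error at least $r/2$.*

*(d) For $k=1$: either $E\not\subseteq\widehat E$ or $|\widehat E|>d^{3/2}$.*

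*In (c) and (d) the two sides are fixed in advance, and the hypotheses are needed only for matchings between them.*

*Proof.* We use Fano's inequality in the following form. Let $\vartheta$ be a random parameter with $\mathbb E\,\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_0)\le I$. If every fixed answer succeeds with prior probability at most $e^{-J}$, then every estimator succeeds with probability at most $(I+\log2)/J$. This is the data processing inequality applied to the indicator of success. We also use $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\log\int(d\mathbb P/d\mathbb P_0)^2d\mathbb P_0$.

Given two sides of size $m=kh$, divide each into $k$ groups of size $h$. Join every left group to every right group by an independent uniform perfect matching. This gives a random $(k,m)$-graph $A$. The number of fixed points of a uniform permutation of $h$ elements has generating function $\sum_{i\le h}(x-1)^i/i!$. Therefore, for any fixed $A'$ of the same form,

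$$\mathbb E\,x^{|A\cap A'|}\le e^{k^2x}\qquad(x\ge1).\tag{D.2}$$

(a) Fix the sides, with $h=\lfloor\lfloor d/3\rfloor/(2k)\rfloor$. For large $d$ we have $m\ge d/7$ and $h\ge\sqrt d$. By (D.1), we may take $I=2\theta mk\log d$.

Say that an answer succeeds if fewer than $mk$ of its entries have error at least $r/2$. If it succeeds for both $A$ and $A'$, then $18|A\triangle A'|<2mk$, and so $|A\cap A'|\ge mk/2$. By (D.2) with $x=h$, its prior probability of success is at most

$$h^{-mk/2}e^{mk}\le d^{-mk/5}.$$

For small $\theta$, Fano's inequality bounds the success probability by $1/4$. Failure implies all three bounds in (a).

(b) Take $h=k\lceil d^{1/6}\rceil$, so that $m\le2d^{5/6}$. Fix the right side. Let the left side $V$ be a uniform $m$-subset of the remaining triples, of which there are at least $d/4$. Let $\mathbb P_V$ be the mixture of $\mathbb P_A$ over the random graph on these sides. For $\theta\le1/6$, (D.1) and (D.2) give

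$$\mathrm{KL}(\mathbb P_V\|\mathbb P_0)\le k^2d^\theta+\theta m\log d\le m+\theta m\log d .$$

Let $A,A'$ have left sides $V,V'$ with $|V\setminus V'|\ge m/2$. In $\Gamma_A-\Gamma_{A'}$, select one row from each triple in $V\setminus V'$ and one column from each right triple. Every row sum of this submatrix is at most $-kr$. Testing against constant vectors gives $\|\Gamma_A-\Gamma_{A'}\|_2\ge kr/\sqrt2$.

Say that an answer succeeds for $V$ if it is within $kr/3$ of some $\Gamma_A$ with left side $V$. Two sets for which it succeeds share more than $m/2$ vertices. Its prior probability of success is thus at most $2^m(4m/d)^{m/2}\le d^{-m/13}$. Fano's inequality proves (b).

(c), (d) Use the prior of (a) with $k=1$. An answer avoids the event in (c) for at most one of the $m!$ matchings. It avoids the event in (d) for at most $\binom{\lfloor d^{3/2}\rfloor}{m}$ of them. Both prior probabilities are at most $(e^2d^{3/2}/m^2)^m\le d^{-m/3}$, while $I=2\theta m\log d$. ∎

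### D.2 Reduction to the Surrogate

For part 1 of the theorem, take all levels equal to $M$ and $k=\lfloor s/3\rfloor-1\ge s/12$. For part 3, take the same levels and $k=1$. For part 2, take $k=1$, level $M_1$ on the left side, level $M_2$ on the right side, and level $6$ elsewhere.

In each case $\sqrt{M_uM_v}$ has a common value $\overline M$ on all edges. For a small universal $a\in(0,1)$, set

$$\delta=a\overline M\epsilon,\qquad\beta=a\epsilon/\pi,\qquad r=a\overline M^2\epsilon/9 .$$

Proposition 3.1 applies and gives the required class memberships and column norms. It also shows that every nonzero entry of $\Gamma_A$ has magnitude at least $r$. Since $d^2\epsilon\to0$, (3.3) is a probability density for large $n$.

Let $Q_A,Q_0,Q_A^\circ$ be the count vectors of $n$ observations from $P_A,P_0,P_A^\circ$.

**The means of $Q_A$ and $Q_A^\circ$ nearly agree.** Let

$$\kappa_{jl}(x)=\mathbb E_0\operatorname{sign}(x_j-X_j)\operatorname{sign}(x_l-X_l),$$

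and let $\tau^0_{jl}$ be the population Kendall's tau under $P_0$. Expanding the product of two copies of (3.3) shows that the population tau under $P_A^\circ$ is

$$\tau^0_{jl}+2\beta\,\mathbb E_0[f_A\kappa_{jl}]+O(\beta^2\,\mathbb E_0f_A^2),\qquad\mathbb E_0f_A^2\le Cdk .$$

If $j,l$ lie in the same triple, or if one of them is a leftover coordinate, the linear term vanishes by (3.2). In these cases $(Z_A)_{jl}=(Z_0)_{jl}$ as well.

If $j\in u$ and $l\in v\ne u$, then $\tau^0_{jl}=0$ and $\kappa_{jl}(x)=\psi(x_j)\psi(x_l)$. By (3.2), the linear term is $2\beta A_{uv}$. By Proposition 3.1(3), the population tau under $P_A$ is

$$\tfrac2\pi\arcsin\big(a\epsilon A_{uv}+O(kM^2\epsilon^2)\big)=2\beta A_{uv}+O(kM^2\epsilon^2).$$

Summing over $j,l$, and recalling that $B=d^3M\log n$, we get

$$\|\mathbb EQ_A-\mathbb EQ_A^\circ\|_1\le Cd^2k(M^2+d)\,n\log d\le CBn^{5/4}.$$

**The fluctuations can be coupled.** We have $\|Z_A-Z_0\|_{\rm F}\le Cd\epsilon$. By (B.4), there is a coupling in which the centered difference of $Q_A$ and $Q_0$ has expected $\ell_1$ norm at most $CBn$.

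Also, $\mathrm{TV}(P_0,P_A^\circ)\le\beta(\mathbb E_0f_A^2)^{1/2}\le Cd\epsilon$. Couple these two samples maximally, one observation at a time. Each summand of a coordinate of $Q_A^\circ-Q_0$ is then nonzero with probability at most $Cd\epsilon$, so that coordinate has variance at most $Cn^3d\epsilon$.

Gluing the two couplings along the sample from $P_0$ gives

$$\mathbb E\|Q_A-Q_A^\circ\|_1\le CBn^{5/4}.$$

**Conclusion.** Put $H=2\lfloor n^{31/24}\rfloor$. By Lemma 4.1 and (B.3),

$$\mathrm{TV}(Q_A,\,Q_A^\circ+U_H)\le CBn^{-1/24}\le1/4\tag{D.3}$$

for large $n$, because $B\le n^{1/25}\log n$.

Now take $\mathbb P_A=(P_A^\circ)^{\otimes n}$. Under $P_0$, the terms of $f_A$ for distinct edges are orthogonal. The left side of (D.1) therefore equals

$$\Big(1+\beta^2\sum_{uv\in A\cap A'}\mathbb E_0\varphi_u^2\,\mathbb E_0\varphi_v^2\Big)^n\le d^{\,10^4a^2|A\cap A'|}.$$

Choose $a$ with $10^4a^2\le\theta$. Extend the given Kendall estimator arbitrarily to all of $\Lambda$. Then $\widehat\Gamma(Q_A^\circ+U_H)$ is a randomized estimator based on the surrogate sample, so Lemma D.1 applies to it.

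By (D.3), each event of probability at least $3/4$ in that lemma has probability at least $1/2$ for $\widehat\Gamma(Q_A)$. Parts (a) and (b) prove part 1 of the theorem. Parts (c) and (d) prove parts 2 and 3. ∎

## E Proof of Theorem 4.4

### E.1 Upper Bound

For $d\ge n^4$, the event of Lemma 4.2 has probability at least $1-2e^{-n}$. Permuting the observations does not change $\widehat S$. Neither does reversing all columns, since this replaces $\widehat X$ by $-\widehat X$. It therefore suffices to analyze the true ranks, assuming only $d\ge\log n$.

Let $X$ be the data matrix and $\Delta=\widehat X-X$. With large enough constants, all the random bounds below hold together with probability at least $1-1/d$.

Bobkov and Ledoux (2019, Corollary 6.14) show that the expected squared 2-Wasserstein distance between the standard normal law and the empirical law of $n$ independent draws from it is at most $C\log\log n/n$. By the quantile formula for this distance, the variances of the $n$ order statistics sum to at most $C\log\log n$. This sum equals $\mathbb E\|\Delta_{*j}\|_2^2$. Sorting is 1-Lipschitz, so Gaussian concentration gives

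$$\max_j\|\Delta_{*j}\|_2\le C\sqrt{\log d}.$$

The rows of $V=X\Gamma$ are $N(0,\Gamma)$. With $S=X^TX/n$, Bernstein's inequality gives

$$\|S-Z\|_{\max}\le C\epsilon,\qquad\|\Gamma(S-Z)\Gamma\|_{\max}=\|V^TV/n-\Gamma\|_{\max}\le CM\epsilon .$$

We have $\widehat S-S=(X^T\Delta+\Delta^TX+\Delta^T\Delta)/n$. By Cauchy–Schwarz, $\|\widehat S-Z\|_{\max}\le C\epsilon$.

Since $\operatorname{Cov}(V_{il},X_{ij})=1_{l=j}$, the vector $V_{*l}-1_{l=j}X_{*j}$ is independent of $X_{*j}$, and hence of $\Delta_{*j}$. Its entries are independent centered normals with variance at most $M$. Conditioning on $X_{*j}$ and taking a union bound gives

$$|V_{*l}^T\Delta_{*j}|/n\le C\big(1_{l=j}\,\epsilon+\sqrt M\epsilon^2\big)\qquad\text{for all }j,l .$$

Consequently,

$$\|\Gamma(\widehat S-Z)\Gamma\|_{\max}\le C(M\epsilon+M^{3/2}\epsilon^2+M^2\epsilon^2)\le CM\epsilon .$$

Put $\Xi=\widetilde\Gamma-\Gamma$. By Proposition 2.2, $\|\Xi\|_1\le CsM^2\epsilon$ and $\|\widetilde\Gamma\|_1\le M$. The identity

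$$2\widetilde\Gamma-\widetilde\Gamma\widehat S\widetilde\Gamma-\Gamma=-\Xi Z\Xi-\widetilde\Gamma(\widehat S-Z)\widetilde\Gamma$$

bounds the max norm of its left side by

$$C(s^2M^4\epsilon^2+sM^3\epsilon^2+M\epsilon)\le C_1M\epsilon,$$

where we used $s^2M^3\epsilon\le1$. Thresholding removes all entries outside $E$ and leaves an error of at most $2C_1M\epsilon$ on $E$. The error matrix is symmetric with $s$-sparse columns, so all claims of part 1 follow.

### E.2 Lower Bound for the Full Sample

Take all levels equal to $M$, $k=\lfloor s/3\rfloor-1$, $\delta=a\epsilon$ and $\mathbb P_A=P_A^{\otimes n}$. An observation is equivalent to $W$, the $Y_u$ and the leftover coordinates. Only the law of $W$ depends on $A$.

Let $K=R-I$ and $K'=R'-I$ correspond to $(k,m)$-graphs $A$ and $A'$. A Gaussian integral shows that the left side of (D.1) equals $\det(I-KK')^{-n/2}$. Both matrices have rank at most $2m$ and spectral norm at most $2k\delta$. By Proposition 3.1(3) and the power series of the logarithm,

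$$-\tfrac12\log\det(I-KK')=\delta^2|A\cap A'|+O(mk^2\delta^3+mk^4\delta^4)\le\delta^2(|A\cap A'|+m),$$

since $k^2\delta\to0$. Thus (D.1) holds when $a^2\le\theta$. Lemma D.1 with $r=aM\epsilon/9$ proves part 2.

### E.3 Lower Bound for EPIC

Keep the same levels and $k$. Take any graph from the prior in Lemma D.1(a), with $\delta=M\epsilon$ and $r=M^2\epsilon/9$. Then $\|Z_A-Z_0\|_{\max}\le2\epsilon$. Under $P_A$, we therefore have $\|\widehat Z-Z_0\|_{\max}\le\lambda$ with probability at least $1-d^{-4}$.

Apply (2.1) to $Z_0$, and then Proposition 3.1(2). For each of the $6m\ge6d/7$ coordinates $j$ in non-isolated triples,

$$\|\widetilde\Gamma_{*j}\|_1\le\|(\Gamma_0)_{*j}\|_1\le\|(\Gamma_A)_{*j}\|_1-3kr .$$

Each such column has $\ell_1$ error at least $3kr$ on its true support, which has at most $6k$ entries. This gives the max, Frobenius and matrix $\ell_1$ bounds.

Finally, let $v$ equal $1$ on left coordinates, $-1$ on right coordinates, and $0$ elsewhere. The signs in Proposition 3.1(2) give $v^T\Gamma_Av=\sum_{j:v_j\ne0}\|(\Gamma_A)_{*j}\|_1$. Hence $v^T(\Gamma_A-\widetilde\Gamma)v\ge3kr\|v\|_2^2$, which gives the spectral norm bound. ∎
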